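\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cp}{\mathcal{C}_p^{(k)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\LIM}{LIM}

\title{Second-order lower bounds for parallel non-observable queues:\\ how much a clock improves on periodic routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher routes a Poisson stream of rate $\lambda k$ to first-come-first-served queues that it cannot observe. There are $R$ types of queues and $k$ queues of each type. Anselmi, Gaujal and Nesti identified periodic policies whose mean waiting time converges to the optimal D/GI/1 value as $k\to\infty$. We determine how much of the remaining gap can be removed. Suppose that service times have finite third moments and bounded densities that are continuous and positive at the limiting inter-arrival times. For given routing proportions, we prove that the smallest possible gap is $\gamma/k+o(1/k)$ with $\gamma>0$. We identify $\gamma$ for open-loop policies, for policies that see past arrival times, and for policies that see any amount of the future of the arrival process. The periodic policies attain the open-loop constant. However, a dispatcher with a clock does strictly better whenever the proportions are not all equal. With two types of exponential servers and optimal proportions, the ratio of the two constants is unbounded. In an example without a density, a clock reduces the best gap from order $k^{-1/2}$ to order $k^{-1}$.
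\end{abstract}

\section{Introduction}

Server farms and distributed computing platforms hand their jobs to a dispatcher, which often has to choose a server without hearing back from any of them. We consider the following scenario:
\begin{itemize}
\item Heterogeneous servers work in parallel, each with its own first-come-first-served (FCFS) queue;
\item The dispatcher knows the statistics of the system, but observes neither the queues nor the job sizes;
\item Jobs are routed upon arrival, with the aim of minimizing the long-run mean waiting time.
\end{itemize}

The classical theory looks for a routing sequence that is fixed in advance. Regularly spaced arrivals are best for a single queue \cite{Hajek83,Hajek85}, and round-robin is optimal for identical servers \cite{LR98}. With heterogeneous servers, the most regular patterns of the individual queues usually cannot be interleaved, and optimal sequences are known only in special cases \cite{AGH03}.

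Anselmi, Gaujal and Nesti \cite{AGN} showed that this obstacle vanishes when each type of server is replicated $k$ times and $k\to\infty$. Their policies select a type according to a fixed periodic word and use round-robin inside each type. The input of each queue then becomes deterministic in the limit, and the mean waiting time tends to a lower bound given by D/GI/1 queues. Their theorem gives no rate. It therefore does not say how close to this bound one can get with $k$ replicas, nor whether other policies get closer.

There are natural competitors, because even a dispatcher without feedback can record \emph{when} jobs arrive. Anselmi \cite{Anselmi17} proved that, in a heavy-traffic many-server limit, certain periodic policies remain optimal among policies that may depend on the arrival process. On the other hand, Konovalov and Razumchik \cite{KR18} found numerically that remembering the times between decisions almost always allows an improvement over deterministic routing. The closest analytical result that we know of is due to Ye \cite{Ye} and concerns a fixed number of servers in heavy traffic. On diffusion scale, a generalized round-robin rule is optimal among policies that use no information, and an ``arrival-chasing'' rule is optimal among those that use the arrival history. The value of knowing future arrivals has been studied for admission control to an observable queue \cite{SSX14}. We are not aware of a result that determines the value of either kind of information for non-observable queues with many servers and fixed load.

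\subsection{Contribution}

We work in the scaling of \cite{AGN} with Poisson arrivals, and study the gap between the mean waiting time and its D/GI/1 limit. Under a density and moment assumption on service times (Assumption~\ref{as}), Theorem~\ref{th1} shows that the smallest gap is asymptotic to $\gamma/k$ and identifies $\gamma$ for each level of information about arrivals. The lower bounds cover randomized, non-periodic and non-stationary policies. Under this assumption, the policies of \cite{AGN} are thus optimal to second order among open-loop policies, and not even complete knowledge of the future arrivals improves the rate $1/k$.

The constant can be improved. Periodic routing shares each fluctuation of the input among the types in fixed proportions. With a clock, the dispatcher can charge a fluctuation first to one type and later move it to another. We show that it is asymptotically optimal to do so through a linear filter that minimizes a Dirichlet form. Theorem~\ref{th2} says exactly when this gives a strict gain, and expresses the optimal filter for two types as an exit probability of a random walk.

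Theorem~\ref{th3} gives two examples, both with optimal routing proportions. In the first, servers are exponential and a clock divides the gap by an arbitrarily large constant. In the second, one type has a two-point service distribution and a clock changes the order of the gap from $k^{-1/2}$ to $k^{-1}$. All these gains concern the gap: the limit found in \cite{AGN} is unchanged.

The main difficulty is the lower bound for arbitrary policies. We express the mean queue length as the maximum of a perturbed random walk. Near-ties for this maximum penalize irregular arrivals quadratically. We then correlate the routing decisions with smooth statistics of the input. This extracts from any sequence of good policies a linear filter whose energy is at most the penalty.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

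\section{Parallel queueing model}
\label{sec:model}

There are $R$ types of FCFS queues and $k$ queues of each type, all initially empty. Jobs arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process $A$ of rate $\lambda k$ on $[0,\infty)$. We put $\tilde A(t)=A(t)-\lambda kt$ for $t\ge0$. Service times at type-$r$ queues are distributed as a positive random variable $S_r$ with mean $1/\mu_r$. They are independent of each other and of $A$.

A \emph{policy} assigns each job to a queue as a measurable function of $A$ and of a random seed, which is independent of everything else. We distinguish the following classes.
\begin{itemize}
\item A policy is \emph{open-loop} if the queue of the $n$-th job depends only on $n$ and on the seed.
\item A policy has \emph{lookahead} $h\in[0,\infty]$ if this queue may also depend on the arrivals up to time $t_n+h$.
\end{itemize}
Thus $h=0$ describes a dispatcher with a clock, and every policy has lookahead $\infty$.

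Let $A_r(t)$ be the number of jobs sent to type $r$ by time $t$, with $A_r(t)=0$ for $t<0$. Let $L_r(t)$ be the number of jobs waiting (not in service) in type-$r$ queues at time $t$. The cost of a policy $\pi$ is
\begin{equation}
J^{(k)}(\pi)=\limsup_{T\to\infty}\frac{1}{\lambda kT}\int_0^T\sum_r\E L_r(t)\,\dd t .
\end{equation}

Fix a probability vector $q$ with $0<\lambda q_r<\mu_r$ for all $r$, and let $d_r=1/(\lambda q_r)$. A policy has \emph{proportions} $q$ if $\E A_r(T)/(\lambda kT)\to q_r$ for all $r$. Let $\Sigma_{r,j}$, $j\ge0$, be the partial sums of i.i.d.\ copies of $S_r$, independent of everything else. The stationary waiting time of the D/GI/1 queue with inter-arrival time $d_r$ is distributed as $W_r=\max_{j\ge0}(\Sigma_{r,j}-jd_r)$. The limit found in \cite{AGN} is
\begin{equation}
\label{eq:w}
w(q)=\sum_r q_r\,\E W_r=\sum_r\E\max_{j\ge0}\big(q_r\Sigma_{r,j}-j/\lambda\big).
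\end{equation}
We call $q$ \emph{optimal} if it minimizes this convex function over all probability vectors.

\begin{assumption}
\label{as}
For each $r$, $\E S_r^3<\infty$ and $S_r$ has a bounded density $f_r$ that is continuous and positive at~$d_r$.
\end{assumption}

\subsection{Discussion}

\begin{itemize}
\item By Little's law, for a stable periodic policy $J^{(k)}$ is the stationary mean waiting time studied in \cite{AGN}.
\item For a vector $p$ of positive integers, the class $\Cp$ of \cite{AGN} consists of the policies that choose types by repeating a word with $p_r$ occurrences of each letter $r$, and use round-robin inside each type. They are open-loop, with proportions $q_r=p_r/\sum_{r'}p_{r'}$.
\item Theorem~3 of \cite{AGN} also requires third moments, and treats Poisson and equally spaced arrivals. In the second case the index of a job reveals its arrival time, so a clock is of no use.
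\end{itemize}

\section{Main results}
\label{sec:main}

Let $J^{(k)}_{\ol}$ be the infimum of $J^{(k)}$ over the open-loop policies with proportions $q$. Let $J^{(k)}_h$ be the infimum over the policies with lookahead $h$ and proportions $q$.

\begin{problem}
Determine the leading terms of $J^{(k)}_{\ol}-w(q)$ and $J^{(k)}_h-w(q)$ as $k\to\infty$.
\end{problem}

\subsection{A class of tracking policies}

For $b\in C_c^\infty(\R)$ and $t\in\R$, let
\[
\Phi_b(t)=\int_0^\infty b(t-u)\,\dd\tilde A(u).
\]
Given $b_1,\dots,b_R\in C_c^\infty(-h,\infty)$ with $\sum_rb_r=0$, define the targets
\begin{equation}
\label{eq:target}
B_r(t)=q_rA(t)+\Phi_{b_r}(t)-\Phi_{b_r}(0).
\end{equation}
The associated \emph{tracking policy} sends the $n$-th job to the type that maximizes $B_r(t_n)-A_r(t_n-)$, with ties broken by index, and uses round-robin inside each type. This is the familiar largest-deficit rule with a filtered target. The policy has lookahead $h$, and it is open-loop if all $b_r$ vanish.

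Write $\one_+$ for the indicator function of $[0,\infty)$. We call $g_r=q_r\one_++b_r$ the \emph{filter} of type $r$. The value $g_r(u)$ is the share of one unexpected arrival that stands charged to type $r$ after $u$ units of time.

\subsection{Second-order optimality}

Let $\|\cdot\|$ be the norm of $L^2(\R)$ and let $\nabla_yg=g(\cdot+y)-g$. With $f_r^{*j}$ the $j$-fold convolution of $f_r$, define
\begin{equation}
c_{r,j}=\frac{d_r}{j}f_r^{*j}(jd_r),\qquad
\En_r(g)=\frac12\sum_{j\ge1}c_{r,j}\|\nabla_{jd_r}g\|^2,\qquad
\psi_r(\omega)=\sum_{j\ge1}c_{r,j}\big(1-\cos(jd_r\omega)\big).
\end{equation}
The relevant constants are
\begin{align}
\gamma_{\ol}&=\sum_r\En_r(q_r\one_+)=\frac1{2\lambda^2}\sum_r\sum_{j\ge1}f_r^{*j}(jd_r),\\
\label{eq:gh}
\gamma_h&=\inf\Big\{\sum_r\En_r(g_r):\ \sum_rg_r=\one_+,\ \ g_r=0\text{ on }(-\infty,-h)\Big\},\qquad 0\le h<\infty,\\
\gamma_\infty&=\frac1{2\pi}\int_\R\Big(\sum_r\frac1{\psi_r(\omega)}\Big)^{-1}\frac{\dd\omega}{\omega^2}.
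\end{align}

\begin{theorem}
\label{th1}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[i)] $J^{(k)}_{\ol}=w(q)+\gamma_{\ol}/k+o(1/k)$. If $q$ is proportional to the integer vector $p$, the same expansion holds for $J^{(k)}(\pi^{(k)})$, for every sequence $\pi^{(k)}\in\Cp$.
\item[ii)] For each $h\in[0,\infty]$, $J^{(k)}_h=w(q)+\gamma_h/k+o(1/k)$. For each $\epsilon>0$, there are filters independent of $k$ whose tracking policy has lookahead $h$, proportions $q$ and cost at most $w(q)+(\gamma_h+\epsilon)/k$ for large $k$.
\item[iii)] If $q$ is optimal, these expansions remain true when the constraint on the proportions is removed from the definitions of $J^{(k)}_{\ol}$ and $J^{(k)}_h$.
\end{itemize}
\end{theorem}

The next theorem compares the constants.

\begin{theorem}
\label{th2}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[i)] $0<\gamma_\infty\le\gamma_h\le\gamma_0\le\gamma_{\ol}<\infty$, and $\gamma_h\to\gamma_\infty$ as $h\to\infty$.
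\item[ii)] If neither $q_r$ nor the sequence $(c_{r,j})_{j\ge1}$ depends on $r$, then $\gamma_\infty=\gamma_{\ol}$. In every other case $\gamma_0<\gamma_{\ol}$.
\item[iii)] Let $R=2$. Consider the symmetric random walk that, at each step, draws a pair $(r,j)$ with probability proportional to $c_{r,j}$ and moves by $\pm jd_r$. For $u\ge0$, let $g(u)$ be the probability that the step with which the walk started at $u$ first enters $(-\infty,0)$ has $r=2$. Let $g(u)=0$ for $u<0$. Then $(g,\one_+-g)$ attains the infimum $\gamma_0$, and
\[
\gamma_0=\frac12\sum_{j\ge1}c_{1,j}\int_0^{jd_1}g(u)\,\dd u .
\]
\end{itemize}
\end{theorem}

In particular, if Assumption~\ref{as} holds and the $q_r$ are not all equal, then for all large $k$ some policy with a clock is strictly better than every open-loop policy with the same proportions. The last theorem shows how large the difference can be.

\begin{theorem}
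\label{th3}
Let $R=2$.
\begin{itemize}
\item[i)] There are a constant $c>0$ and a sequence of systems with exponential service times and optimal rational proportions, along which $\mu_1/\mu_2\to\infty$ and $\gamma_{\ol}/\gamma_0\ge c\sqrt{\mu_1/\mu_2}$.
\item[ii)] Let $\lambda=2$, let $S_1$ be uniform on $\{\frac12,1\}$ and let $S_2$ be exponential with rate $3$. Then $q=(\frac12,\frac12)$ is optimal and
\[
J^{(k)}_{\ol}-w(q)=\Theta(k^{-1/2}),\qquad J^{(k)}_h-w(q)=\Theta(k^{-1})\quad\text{for every }h\in[0,\infty],
\]
with or without the constraint on the proportions. The policies in $\mathcal C^{(k)}_{(1,1)}$ have gap $\Theta(k^{-1/2})$.
\end{itemize}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We first collect some tools. When a single type is considered, we drop the index $r$ from $d_r$, $c_{r,j}$ and $\Sigma_{r,j}$. Constants $C$ may depend on the model, on fixed functions $b$ and on the order of a moment, but not on $k$, on time or on summation indices. For a random variable $X$, $\|X\|_n$ is its $L^n$ norm.

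For $n\ge2$, the $n$-th cumulant of $\int F\,\dd\tilde A$ is $\lambda k\int_0^\infty F^n$. Hence, if $F$ is deterministic and its support has measure at most $y$, where $y\ge1$, then
\begin{equation}
\label{eq:mom}
\Big\|\int F\,\dd\tilde A\Big\|_n\le C\sup|F|\,\sqrt{ky}.
\end{equation}
For a smooth process $F$, let $F^*(t)=\sup_{|u-t|\le1}(|F|+|F'|+|F''|)(u)$. We have $\Phi_b'=\Phi_{b'}$, and $\sup_I|F|\le\int_I(|F|+|F'|)$ on intervals $I$ of length $2$. So \eqref{eq:mom} gives
\begin{equation}
\label{eq:star}
\|\Phi_b^*(t)\|_n\le C\sqrt k .
\end{equation}
If $N$ is a unit-rate Poisson process, $\exp(u/2-N(u))$ is a supermartingale. Therefore
\begin{equation}
\label{eq:Lambda}
\Lambda(t):=\sup_{0\le s\le t}\big[\lambda k(t-s)/2-A(t)+A(s)\big]\quad\text{satisfies}\quad\Pr(\Lambda(t)>x)\le e^{-x}.
\end{equation}

The first lemma holds for arbitrary service distributions. It contains the optimality in mean of round-robin inside a type, which is known \cite{LR98}.

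\begin{lemma}
\label{lm:max}
For every policy and $t\ge0$,
\[
\E L_r(t)\ge\E\max_{j\ge0}\big[A_r(t)-A_r(t-\Sigma_j)-jk\big],
\]
with equality if round-robin is used inside type $r$.
\end{lemma}
\begin{proof}
Condition on $A$ and the seed. Let $a_\kappa$ be the counting function of the arrivals $u_1<u_2<\cdots$ at the $\kappa$-th queue of type $r$. The $n$-th job of this queue starts service at the maximum, over $0\le j<n$, of $u_{n-j}$ plus the service times of its $j$ predecessors. So it has started by time $t$ with probability
\[
\Pr\big(u_{n-j}+\Sigma_j\le t\text{ for all }j<n\big)=\Pr\Big(\min_{j\ge0}\,[a_\kappa(t-\Sigma_j)+j]\ge n\Big).
\]
Summing over $n$, the mean number waiting in this queue is $a_\kappa(t)-\E\min_j[a_\kappa(t-\Sigma_j)+j]$. The inequality follows by summing over $\kappa$, because a sum of minima is at most the minimum of the sums. Under round-robin, $a_\kappa(s)+j=\lceil(A_r(s)+jk-\kappa+1)/k\rceil$, so one index $j$ is a minimizer for all $\kappa$.
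\end{proof}

Now fix a type that satisfies Assumption~\ref{as}. The random walk $Z_j=\Sigma_j/d-j$ has steps larger than $-1$ and a negative drift, which we denote by $-2\eta$. Let $\varphi_j$ be the density of $Z_j$, so that $c_j=\varphi_j(0)/j$. Let $M=\max_jZ_j=W_r/d$ and let $\tau$ be the a.s.\ unique index at which this maximum is attained. For integers $i\ne0$, put $\Delta_i=M-Z_{\tau+i}$, with $\Delta_i=\infty$ if $\tau+i<0$. When $\Delta_i$ is finite,
\begin{equation}
\label{eq:shift}
\Sigma_{\tau+i}-\Sigma_\tau=d\,(i-\Delta_i).
\end{equation}

Since the steps have a finite third moment, the Baum--Katz theorem \cite{BK65} gives $\sum_jj\Pr(Z_j\ge-\eta j)<\infty$. In particular $\E\tau<\infty$. Also $\E M<\infty$, so
\begin{equation}
\label{eq:m}
m_r:=\E\Sigma_\tau=d\,\E(M+\tau)<\infty,\qquad q_r\E W_r=q_rm_r-\E\tau/\lambda .
\end{equation}
Because the maximizer is a.s.\ unique, $m_r$ is the derivative in $q_r$ of the $r$-th term of \eqref{eq:w}. Thus, under Assumption~\ref{as}, $q$ is optimal if and only if $m_1=\dots=m_R$.

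The next lemma shows that $c_j$ is the density of near-ties at distance $j$ from the maximum. It uses two classical devices, the splitting of a walk at its maximum and Spitzer's cyclic shifts \cite{Spitzer56,Feller}.

\begin{lemma}
\label{lm:ties}
The law of $\Delta_i$ restricted to $(0,\infty)$ has a density $\nu_i$, and the following properties hold.
\begin{itemize}
\item[i)] $\nu_i(x)\to c_{|i|}$ as $x\downarrow0$.
\item[ii)] For fixed $i\ne i'$, $\Pr(\Delta_i\le x,\Delta_{i'}\le x)=O(x^2)$ as $x\downarrow0$.
\item[iii)] There are numbers $\theta_j$ with $\sum_jj\theta_j<\infty$ such that $\nu_{\pm j}(x)\le(1+x)j^{-1/2}\theta_j$ for $0<x\le\eta j$. In particular, $\sum_jj^2c_j<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The event $\{\tau=n\}$ is the intersection of an event on the first $n$ steps and an event on the later steps. Hence the paths before and after $\tau$ are independent, and the latter is distributed as $Z$ given $M=0$. Let $\varphi_j^\pm$ be the density of $Z_j$ on the event $\{\pm Z_l>0,\ 1\le l<j\}$. Apply the Markov property at step $j$, after reversing the path before $\tau$ in the case $i=-j$. This gives
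\begin{equation}
\label{eq:nu}
\nu_j(x)=\varphi_j^-(-x)\frac{\Pr(M<x)}{\Pr(M=0)},\qquad \nu_{-j}(x)=\varphi_j^+(x)V(x),
\end{equation}
where $V(x)=\Pr(M=0)\sum_{n\ge0}\Pr(Z_l>-x,\ 1\le l\le n)$. Wald's identity gives $V(x)\le(1+x)/(2\eta)$. By dominated convergence and time reversal, $V(0+)=\sum_n\Pr(\tau=n)=1$.

\emph{i)} It remains to show that $\varphi_j^\pm$ is continuous at $0$ with value $\varphi_j(0)/j$. For $j=1$ this is assumed. For $j\ge2$, $\varphi_j^\pm$ is the convolution of a bounded function with an integrable one, so it is continuous. Moreover, $\varphi_j(0)$ is the integral of $\prod_l\varphi_1(x_l)$ over the hyperplane $x_1+\dots+x_j=0$, parametrized by $j-1$ coordinates. The integrand and the measure are invariant under cyclic shifts. Almost every point has exactly one shift whose proper partial sums are all positive, and exactly one for which they are all negative. This proves the claim.

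\emph{ii)} If $i$ and $i'$ have opposite signs, use independence. Otherwise, for $x\le1$, the argument that gave \eqref{eq:nu} bounds the probability by $C\Pr(|Z_{|i|}|\le x,|Z_{|i'|}|\le x)$. This is $O(x^2)$ because $\varphi_1$ is bounded.

\emph{iii)} The local limit theorem for bounded densities with finite variance \cite[XV.5]{Feller} gives $\sup\varphi_j\le Cj^{-1/2}$. For $j\ge2$, let $l=\lfloor j/2\rfloor$ and $l'=j-l$. If $z+z'\ge-\eta j$, then $z\ge-\eta l$ or $z'\ge-\eta l'$. Since $\varphi_j=\varphi_l*\varphi_{l'}$,
\[
\sup_{y\ge-\eta j}\varphi_j(y)\le Cj^{-1/2}\big[\Pr(Z_l\ge-\eta l)+\Pr(Z_{l'}\ge-\eta l')\big].
\]
Now use \eqref{eq:nu} and the Baum--Katz bound. The last assertion follows by letting $x\downarrow0$.
\end{proof}

Since $c_{r,1}>0$ and $\|\nabla_{jd}g\|\le j\|\nabla_dg\|$, part iii) gives
\begin{equation}
\label{eq:equiv}
C^{-1}\|\nabla_{d_r}g\|^2\le\En_r(g)\le C\|\nabla_{d_r}g\|^2 .
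\end{equation}
Also $\psi_r>0$ almost everywhere and $\psi_r(\omega)\le C\min(1,\omega^2)$. By the Cauchy--Schwarz inequality, any functions $x_r$ with $\sum_rx_r(\omega)=1/(\ii\omega)$ satisfy
\begin{equation}
\label{eq:CS}
\frac1{2\pi}\int\sum_r\psi_r|x_r|^2\,\dd\omega\ge\gamma_\infty .
\end{equation}
Equality holds for $x_r=\alpha_r/(\ii\omega)$, where $\alpha_r=\psi_r^{-1}/\sum_{r'}\psi_{r'}^{-1}$.

\begin{lemma}
\label{lm:smooth}
Let Assumption~\ref{as} hold. For each $h\in[0,\infty]$, $\gamma_h$ is the infimum of $\sum_r\En_r(q_r\one_++b_r)$ over $b_r\in C_c^\infty(-h,\infty)$ with $\sum_rb_r=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:equiv}, the seminorms $\En_r^{1/2}$ are continuous on $L^2$. So the infimum does not change if we allow $b_r\in L^2(-h,\infty)$.

Let $h<\infty$. Take $(g_r)$ admissible in \eqref{eq:gh} with finite energy, and put $b_r=g_r-q_r\one_+$. For $u\in[-h-d,-h)$ we have $b_r(u+nd)=\sum_{0\le i<n}\nabla_db_r(u+id)$. Hardy's inequality gives
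\[
\sum_{n\ge1}n^{-2}b_r(u+nd)^2\le4\sum_{i\ge0}\big(\nabla_db_r(u+id)\big)^2 .
\]
Integrating in $u$ shows that $b_r$ is locally square integrable and that $\int_1^\infty u^{-2}b_r(u)^2\,\dd u<\infty$. Let $\chi_N(u)=\min\{1,(2-u/N)^+\}$. Then
\[
\|\nabla_d(b_r-\chi_Nb_r)\|\le\|(1-\chi_N(\cdot+d))\nabla_db_r\|+\frac dN\Big(\int_{N-d}^{2N}b_r^2\Big)^{1/2}\xrightarrow[N\to\infty]{}0 .
\]
The functions $\chi_Nb_r$ belong to $L^2(-h,\infty)$ and sum to zero, so \eqref{eq:equiv} proves the claim.

Let $h=\infty$ and write $\hat b(\omega)=\int b(u)e^{-\ii\omega u}\,\dd u$. By Plancherel's theorem, $\sum_r\En_r(q_r\one_++b_r)$ is the left-hand side of \eqref{eq:CS} with $x_r=q_r/(\ii\omega)+\hat b_r$. Hence it is at least $\gamma_\infty$. The choice $\hat b_r=\one_{\{|\omega|>\epsilon\}}(\alpha_r-q_r)/(\ii\omega)$ defines real $L^2$ functions with zero sum, for which it tends to $\gamma_\infty$ as $\epsilon\downarrow0$.
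\end{proof}

\subsection{Proof of Theorem~\ref{th1}: upper bounds}

\begin{lemma}
\label{lm:upper}
Let type $r$ satisfy Assumption~\ref{as}, and fix $a\in\R$ and $b\in C_c^\infty(\R)$. Consider a sequence of policies that use round-robin inside type $r$ and satisfy, for $t\ge0$,
\[
A_r(t)=kt/d+Y(t),\qquad Y(t)=a\tilde A(t)+\Phi_b(t)-\Phi_b(0)+D(t),\qquad\sup_{k,t}\|D(t)\|_6<\infty .
\]
Then, with $g=a\one_++b$,
\[
\limsup_{T\to\infty}\frac1{\lambda kT}\int_0^T\E L_r(t)\,\dd t\le q_r\E W_r+\frac{\En_r(g)+o(1)}k .
\]
\end{lemma}
\begin{proof}
Put $Y(t)=0$ for $t<0$, so that $A_r(t)\ge kt/d+Y(t)$ for all real $t$. Lemma~\ref{lm:max} gives $\E L_r(t)\le\E\max_j[kZ_j+Y(t)-Y(t-\Sigma_j)]$. Compare each index with $\tau$ and use \eqref{eq:shift} to obtain
\begin{equation}
\label{eq:union}
\E L_r(t)\le k\E M+\E[Y(t)-Y(t-\Sigma_\tau)]+\sum_{i\ne0}\E\,u_i(t-\Sigma_\tau,\Delta_i),
\end{equation}
where $u_i(s,x)=\E\big(Y(s)-Y(s-d(i-x))-kx\big)^+$ and $u_i(s,\infty)=0$. The first term equals $\lambda kq_r\E W_r$. The time average of the second tends to zero, because $\E Y(\cdot)$ is bounded and $\E\Sigma_\tau<\infty$.

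Write $j=|i|$. By \eqref{eq:mom}, the increment of $Y$ in $u_i(s,x)$ has $L^6$ norm at most $C\sqrt{k(j+x)}$. Since $\E(X-y)^+\le\min\{\|X\|_6,\|X\|_6^6/y^5\}$ for $y>0$, uniformly in $s$ we have
\begin{equation}
\label{eq:dom}
u_i(s,x)\le\begin{cases}C\sqrt{kj}\,\min\{1,(x\sqrt{k/j})^{-5}\},&x\le\eta j,\\ C(kj)^{-2},&x>\eta j.\end{cases}
\end{equation}
Use Lemma~\ref{lm:ties}.iii and substitute $x=z\sqrt{j/k}$. The integral of the right-hand side of \eqref{eq:dom} against $\nu_i$ is then at most
\[
Cj^{1/2}\theta_j\int_0^\infty(1+z\sqrt j)\min\{1,z^{-5}\}\,\dd z+Cj^{-2}\le C(j\theta_j+j^{-2}).
\]
This is summable in $i$ and does not depend on $k$. By the reverse Fatou lemma, we may therefore take upper limits in \eqref{eq:union} term by term, first in $t$ and then in $k$.

Fix $i$ and let $\bar u_i(x)=\limsup_{s\to\infty}u_i(s,x)$. Take $x=z/\sqrt k$ with $z>0$ fixed, and put $y=d(i-x)$. For large $s$, up to an error bounded in $L^6$,
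\[
Y(s)-Y(s-y)=\int\big[g(s-u)-g(s-y-u)\big]\,\dd\tilde A(u),
\]
and the law of this integral does not depend on $s$. After division by $\sqrt k$, its cumulants converge to those of a centered normal variable $X$ with variance $\lambda\|\nabla_{jd}g\|^2$. Thus $k^{-1/2}\bar u_i(z/\sqrt k)\to\E(X-z)^+$. By \eqref{eq:dom}, Lemma~\ref{lm:ties} and dominated convergence,
\[
\int_0^\infty\bar u_i(x)\nu_i(x)\,\dd x\xrightarrow[k\to\infty]{}c_j\int_0^\infty\E(X-z)^+\,\dd z=\frac{\lambda c_j}4\|\nabla_{jd}g\|^2 .
\]
The sum of these limits over $i\ne0$ is $\lambda\En_r(g)$.
\end{proof}

\begin{lemma}
\label{lm:track}
For a tracking policy with fixed filters, the errors $D_r=A_r-B_r$ satisfy $\sup_{k,t}\|D_r(t)\|_6<\infty$.
\end{lemma}
\begin{proof}
Since $\sum_rD_r=0$, it is enough to bound the positive parts. The numbers $B_r(t_n)-A_r(t_n-)$ sum to $1$, so $D_r\le1$ just after a job is sent to type $r$. Let $s$ be the last such time up to $t$, or $0$ if there is none. With $\beta=\lambda q_r/2$,
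\[
D_r(t)\le1+B_r(s)-B_r(t)\le1+q_r\Lambda(t)+\big[\Phi_{b_r}(s)-\Phi_{b_r}(t)-\beta k(t-s)\big].
\]
Put $\Psi_l=\Phi_{b_r}^*(t-l)$. If $t-s\le1$, the bracket is at most $(\Psi_0-\beta k)^+$ by the mean value theorem. If $l\le t-s\le l+1$ with $l\ge1$, it is at most $(\Psi_0+\Psi_l-\beta kl)^+$. In all cases it is at most $\sum_{l\ge1}(\Psi_0+\Psi_l)^3/(\beta kl)^2$. We conclude by \eqref{eq:star} and \eqref{eq:Lambda}.
\end{proof}

Hence a tracking policy has proportions $q$. By Lemma~\ref{lm:upper}, its cost is at most $w(q)+k^{-1}\sum_r\En_r(q_r\one_++b_r)+o(1/k)$. Lemma~\ref{lm:smooth} now gives the upper bound in part ii), and the choice $b_r=0$ gives the one in part i). A policy in $\Cp$ satisfies $|A_r-q_rA|\le\sum_{r'}p_{r'}$, so Lemma~\ref{lm:upper} applies to it with $g=q_r\one_+$. The upper bounds in part iii) follow a fortiori.

\subsection{Proof of Theorem~\ref{th1}: lower bounds}

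Time averages need not converge under an arbitrary policy. We therefore write $\LIM$ for the limit along a fixed ultrafilter tending to infinity. On bounded functions it is linear, commutes with continuous maps, and lies between the lower and the upper limit.

Fix $k$, a policy and a type $r$. Let $s_1<s_2<\cdots$ be the arrival times of the jobs sent to type $r$, and put $s_n=0$ for $n\le0$. Define
\[
\xi_{n,j}=s_n-s_{n-jk}-jd,\qquad\langle X_n\rangle_r=\LIM_{T}\frac1{\lambda kT}\,\E\sum_{n=1}^{A_r(T)}X_n,\qquad\bar q_r=\langle1\rangle_r .
\]
The averages $\langle\cdot\rangle_r$ satisfy H\"older's inequality, and $\sum_r\bar q_r=1$. A telescoping sum gives
\begin{equation}
\label{eq:tele}
\langle s_n-s_{n-k}\rangle_r\le1/\lambda .
\end{equation}

\begin{lemma}
\label{lm:pen}
Let type $r$ satisfy Assumption~\ref{as}. For each $\epsilon\in(0,1)$ and integer $N\ge1$ there is $\delta\in(0,1]$ such that, for every $k$ and every policy,
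\[
\LIM_T\frac1{\lambda kT}\int_0^T\E L_r(t)\,\dd t\ \ge\ q_r\E W_r+m_r(\bar q_r-q_r)+\frac{1-\epsilon}{2d}\sum_{j=1}^Nc_j\langle\xi_{n,j}^2\wedge\delta^2\rangle_r .
\]
\end{lemma}
\begin{proof}
For $0<|i|\le N$, let $H_i$ be the event that $\Delta_i<\Delta_{i'}$ for all $i'\ne i$ with $0<|i'|\le N$. These events are disjoint. By parts i) and ii) of Lemma~\ref{lm:ties}, we can choose $\delta$ so that $\Pr(\Delta_i\le x,H_i)\ge(1-\epsilon)c_{|i|}x$ for $x\le\delta/d$. Integrating in $x$,
\begin{equation}
\label{eq:quad}
\E\big[(z-d\Delta_i)^+;H_i\big]\ge(1-\epsilon)c_{|i|}\frac{(z^+)^2}{2d},\qquad z\le\delta .
\end{equation}
On $H_i$ keep only the indices $\tau$ and $\tau+i$ in Lemma~\ref{lm:max}, and outside these events keep only $\tau$. We obtain
\begin{equation}
\label{eq:two}
\E L_r(t)\ge\E\big[A_r(t)-A_r(t-\Sigma_\tau)-\tau k\big]+\sum_{0<|i|\le N}\E\big[Q_i(t-\Sigma_\tau);H_i\big],
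\end{equation}
where $Q_i(s)=\big(A_r(s)-A_r(s-d(i-\Delta_i))-ik\big)^+$. We integrate over $t\in[0,T]$ and let $T\to\infty$ with $k$ fixed.

We have $\int_0^T[A_r(t)-A_r(t-y)]\,\dd t=\sum_{n=1}^{A_r(T)}\min(y,T-s_n)$. The mean of this sum is at least $y\E A_r(T)-\lambda ky\min(y,T)$, and $\E[\Sigma_\tau\min(\Sigma_\tau,T)]=o(T)$. After division by $\lambda kT$, the first term of \eqref{eq:two} thus contributes at least $m_r\bar q_r-\E\tau/\lambda$. By \eqref{eq:m}, this equals $q_r\E W_r+m_r(\bar q_r-q_r)$.

For $j\ge1$, $Q_j(s)$ and $Q_{-j}(s)$ are at least the numbers of jobs $n>jk$ that satisfy
\[
s_n\le s<s_{n-jk}+d(j-\Delta_j)\qquad\text{and}\qquad s_{n-jk}\le s<s_n-d(j+\Delta_{-j}),
\]
respectively. These intervals of values of $s$ have lengths $(-\xi_{n,j}-d\Delta_j)^+$ and $(\xi_{n,j}-d\Delta_{-j})^+$, and they are contained in $[0,s_n+jd]$. The mean number of jobs with $n\le jk$ or $T-\Sigma_\tau-jd<s_n\le T$ is bounded in $T$. Hence
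\[
\int_0^T\E\big[Q_{\pm j}(t-\Sigma_\tau);H_{\pm j}\big]\,\dd t\ \ge\ \E\Big[\sum_{n=1}^{A_r(T)}\big((\mp\xi_{n,j})\wedge\delta-d\Delta_{\pm j}\big)^+;H_{\pm j}\Big]-O(1).
\]
The walk is independent of the routing. Apply \eqref{eq:quad} and add the two signs.
\end{proof}

Now take a sequence of policies $\pi^{(k)}$, and assume either that they have proportions $q$ or that $q$ is optimal. In both cases $\sum_rm_r(\bar q_r-q_r)=0$. Let $\Gamma=\liminf_kk\,(J^{(k)}(\pi^{(k)})-w(q))$, which is nonnegative by Lemma~\ref{lm:pen}. We may assume that $\Gamma<\infty$, and we pass to a subsequence along which it is a limit. For $\epsilon$ and $N$ as in the lemma, and $\delta$ small enough for all types,
\begin{equation}
\label{eq:budget}
\sum_r\sum_{j=1}^N\frac{c_{r,j}}{2d_r}\,k\langle\xi_{n,j}^2\wedge\delta^2\rangle_r\le\frac{\Gamma+o(1)}{1-\epsilon}.
\end{equation}
Since $c_{r,1}>0$, it follows that $\langle\one_{\{|\xi_{n,1}|>x\}}\rangle_r\to0$ for each $x>0$. With \eqref{eq:tele}, this gives $\limsup_k\bar q_r\le1/(\lambda d_r)=q_r$. Both vectors sum to one, so $\bar q_r\to q_r$.

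\medskip\noindent
\emph{Open-loop policies.} Let $X_l$ be the sum of $l$ independent exponential variables of rate $\lambda k$. For every bounded $F\ge0$,
\begin{equation}
\label{eq:ol}
\langle F(\xi_{n,j})\rangle_r\ge\bar q_r\inf_{l\ge1}\E F(X_l-jd).
\end{equation}
Indeed, replacing the jobs that arrive by time $T$ with the first $\lfloor\lambda kT\rfloor$ jobs changes the expected sums by $O(\sqrt T)$. Given the seed, $s_n-s_{n-jk}$ is then distributed as some $X_l$.

Moreover, for $y>0$,
\begin{equation}
\label{eq:erl}
\liminf_k\ \inf_l\,k\,\E\big[(X_l-y)^2\wedge\delta^2\big]\ge y/\lambda,\qquad\liminf_k\ \inf_l\sqrt k\,\E\big[|X_l-y|\wedge1\big]>0 .
\end{equation}
To see this, take a sequence $l=l(k)$ along which the quantity in question is bounded. Then $l/(\lambda k)\to y$. By the central limit theorem and tightness, $\sqrt k(X_l-y)$ converges in law along a subsequence to a normal variable with variance $y/\lambda$. Fatou's lemma gives \eqref{eq:erl}.

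Insert \eqref{eq:ol} and \eqref{eq:erl} in \eqref{eq:budget}, and let $N\to\infty$ and $\epsilon\to0$. We get $\Gamma\ge\sum_{r,j}jc_{r,j}q_r/(2\lambda)=\gamma_{\ol}$.

\medskip\noindent
\emph{Policies with lookahead $h$.} For $b\in C_c^\infty(\R)$, define the response of type $r$ by
\[
\ell_r^{(k)}(b)=\langle\Phi_b(s_n)\rangle_r .
\]
We use Mecke's formula \cite[Theorem~4.1]{LP17}: $\E\sum_{t_n\le T}F(t_n,A)=\lambda k\int_0^T\E F(t,A^t)\,\dd t$, where $A^t$ is $A$ with an extra point at $t$. The responses have two properties:
\begin{equation}
\label{eq:resp}
\sum_r\ell_r^{(k)}(b)=b(0),\qquad\ell_r^{(k)}(b)=0\ \text{ if $b$ is supported in }(-\infty,-h).
\end{equation}
The first is Mecke's formula. For the second, $\Phi_b(t_n)$ is then a compensated integral over times after the stopping time $t_n+h$. So it has mean zero given $t_n$ and the destination of job $n$.

\emph{Step 1: a summation by parts.} Let $F=\Phi_b/\sqrt k$ or $F=\Phi_b^2/k$. Let $j\le N$ with $c_j>0$, and write $\xi=\xi_{n,j}$. We claim that
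\begin{equation}
\label{eq:parts}
\langle F(s_n-jd)-F(s_n)\rangle_r=\big\langle F'(s_n-jd)\,\xi\,\one_{\{|\xi|\le\delta\}}\big\rangle_r+O(k^{-3/4}).
\end{equation}
By \eqref{eq:star}, every moment of $F^*(t)$ is bounded in $k$ and $t$, also when an extra point is added to $A$. Mecke's formula therefore gives $\langle F^*(s_n+y)^4\rangle_r\le C$ for every $y$.

Shifting the index by $jk$ changes the sum $\sum_{n\le A_r(T)}F(s_n)$ by at most $2jk\sup_{[0,T]}|F|$, whose mean is $O(\sqrt T)$. Hence $\langle F(s_{n-jk})\rangle_r=\langle F(s_n)\rangle_r$. The same holds for $(F^*)^4$ in place of $F$.

Since $s_{n-jk}=s_n-jd-\xi$, Taylor's formula for $|\xi|\le\delta$ and the trivial bound for $|\xi|>\delta$ give
\[
\big|F(s_n-jd)-F(s_{n-jk})-F'(s_n-jd)\,\xi\,\one_{\{|\xi|\le\delta\}}\big|\le\frac{\xi^2\wedge\delta^2}{\delta^2}\big(F^*(s_n-jd)+F^*(s_{n-jk})\big).
\]
The first factor on the right lies in $[0,1]$, and its average is $O(1/k)$ by \eqref{eq:budget}. H\"older's inequality with exponents $4/3$ and $4$ proves \eqref{eq:parts}.

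\emph{Step 2: no type can select the times at which the input is unusually noisy.} We claim that
\begin{equation}
\label{eq:mix}
k^{-1}\langle\Phi_b(s_n)^2\rangle_r\xrightarrow[k\to\infty]{}\lambda q_r\|b\|^2=\|b\|^2/d .
\end{equation}
Take $F=\Phi_b^2/k$ and $j=1$. By the Cauchy--Schwarz inequality and \eqref{eq:budget}, the right-hand side of \eqref{eq:parts} tends to zero. Applying this to translates of $b$, we get $\langle F(s_n-ld)\rangle_r=\langle F(s_n)\rangle_r+o(1)$ for each fixed integer $l\ge1$.

Choose $l$ such that $b$ is supported in $(-ld/2,ld/2)$, and let $\bar F_I(t)=I^{-1}\sum_{i=1}^IF(t-ild)$. For large $t$, the terms of this sum are independent, have mean $\lambda\|b\|^2$ and bounded variance, and are not affected by an extra point at $t$. We bound a nonnegative sum over type-$r$ jobs by the sum over all jobs and use Mecke's formula:
\[
\big|\langle F(s_n)\rangle_r-\lambda\bar q_r\|b\|^2\big|\le\big\langle\,\big|\bar F_I(s_n)-\lambda\|b\|^2\big|\,\big\rangle_r+o(1)\le CI^{-1/2}+o(1).
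\]
Letting $k\to\infty$ and then $I\to\infty$ proves \eqref{eq:mix}.

\emph{Step 3: the increments of a filter.} Apply \eqref{eq:parts} to $F=\Phi_b/\sqrt k$ and multiply by $\sqrt k$. The Cauchy--Schwarz inequality and \eqref{eq:mix}, used for $b'(\cdot-jd)$, give
\begin{equation}
\label{eq:key}
\big|\ell_r^{(k)}(\nabla_{-jd}b)\big|\le\|b'\|\Big(\frac kd\langle\xi_{n,j}^2\wedge\delta^2\rangle_r\Big)^{1/2}+o(1).
\end{equation}
The derivatives of functions in $C_c^\infty(\R)$ are dense in $L^2$. Take $\LIM_k$ along our subsequence. By \eqref{eq:key} with $j=1$ and the Riesz representation theorem, there is a unique $G_r\in L^2$ such that
\begin{equation}
\label{eq:G}
\LIM_k\ell_r^{(k)}(\nabla_{-d_r}b)=-\int G_r\,b'\qquad\text{for all }b\in C_c^\infty(\R).
\end{equation}
It does not depend on $\epsilon$, $N$ or $\delta$. Let $G_{r,j}=\sum_{i=0}^{j-1}G_r(\cdot+id_r)$. By telescoping, $\LIM_k\ell_r^{(k)}(\nabla_{-jd_r}b)=-\int G_{r,j}b'$. So \eqref{eq:key} bounds $\|G_{r,j}\|^2$ by $\LIM_k(k/d_r)\langle\xi_{n,j}^2\wedge\delta^2\rangle_r$ whenever $j\le N$ and $c_{r,j}>0$. Insert this in \eqref{eq:budget}, and let $N\to\infty$ and $\epsilon\to0$:
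\begin{equation}
\label{eq:Gamma}
\Gamma\ge\frac12\sum_r\sum_{j\ge1}c_{r,j}\|G_{r,j}\|^2 .
\end{equation}

\emph{Step 4: the case $h<\infty$.} By \eqref{eq:resp} and \eqref{eq:G}, $G_r$ is constant on $(-\infty,-h-d_r)$. Being square integrable, it vanishes there. Thus $g_r=\sum_{i\ge1}G_r(\cdot-id_r)$ is a locally finite sum that vanishes on $(-\infty,-h)$, and $\nabla_{jd_r}g_r=G_{r,j}$.

For a test function $b$, write $b=b(\cdot+Id_r)+\sum_{i=1}^I\nabla_{-d_r}b(\cdot+id_r)$. For large $I$, the first term is supported in $(-\infty,-h)$. Hence $\LIM_k\ell_r^{(k)}(b)=-\int g_rb'$. Summing over $r$ and using \eqref{eq:resp}, we see that $\sum_rg_r$ has the same distributional derivative as $\one_+$. Both vanish near $-\infty$, so they are equal. Therefore $(g_r)$ is admissible in \eqref{eq:gh}, and \eqref{eq:Gamma} gives $\Gamma\ge\gamma_h$.

\emph{Step 5: the case $h=\infty$.} Apply \eqref{eq:G} and the first identity in \eqref{eq:resp} to the test function $(\prod_r\nabla_{-d_r})b$. Since $b$ is arbitrary, we obtain the following identity in $L^2$:
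\[
\sum_r\Big(\prod_{r'\ne r}\nabla_{d_{r'}}\Big)G_r=\Big(\prod_r\nabla_{d_r}\Big)\one_+ .
\]
Put $x_r(\omega)=\hat G_r(\omega)/(e^{\ii\omega d_r}-1)$. In Fourier terms, the identity says that $\sum_rx_r=1/(\ii\omega)$ almost everywhere. Also $\hat G_{r,j}=(e^{\ii\omega jd_r}-1)x_r$. So the right-hand side of \eqref{eq:Gamma} equals the left-hand side of \eqref{eq:CS}, and $\Gamma\ge\gamma_\infty$.

\medskip
These lower bounds hold for arbitrary sequences of policies in the respective classes, hence for the infima. The proof of Theorem~\ref{th1} is complete.\qed

\subsection{Proof of Theorem~\ref{th2}}

\emph{Proof of i).} The ordering and the convergence follow from Lemma~\ref{lm:smooth}. Finiteness follows from \eqref{eq:equiv}, and $\gamma_\infty>0$ because its integrand is positive almost everywhere.

\medskip\noindent
\emph{Proof of ii).} If neither $q_r$ nor $(c_{r,j})_j$ depends on $r$, then $q_r=1/R$ and all $\psi_r$ coincide. By Plancherel's theorem, $\gamma_\infty=\En_1(\one_+)/R=\gamma_{\ol}$.

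Conversely, write $\En_r(\cdot,\cdot)$ for the bilinear form of $\En_r$. If $b$ has finite energy and vanishes on $(-\infty,0)$, then
\begin{equation}
\label{eq:K}
\En_r(\one_+,b)=\frac12\sum_jc_{r,j}\int_0^{jd_r}b=\frac12\int_0^\infty K_r\,b,\qquad K_r(u)=\sum_{j:\,jd_r>u}c_{r,j}.
\end{equation}
Suppose that $\gamma_0=\gamma_{\ol}$, so that $(q_r\one_+)_r$ is a minimizer. Add a multiple of $b\in C_c^\infty(0,\infty)$ to one filter and subtract it from another. The first variation vanishes, so the step function $q_rK_r$ does not depend on $r$. Its first jump is at $d_r$, because $c_{r,1}>0$. Hence the $d_r$ coincide, and so do the $q_r$. Comparing the sizes of the jumps shows that the $c_{r,j}$ coincide too.

\medskip\noindent
\emph{Proof of iii).} Consider the functions that vanish on $(-\infty,0)$ and have finite norm $(\En_1+\En_2)^{1/2}$. By \eqref{eq:equiv}, convergence in this norm implies local $L^2$ convergence. So they form a Hilbert space, which contains $\one_+$. The functional $\En_1(g)+\En_2(\one_+-g)$ has a unique minimizer $g$ in this space. Truncating $g$ to $[0,1]$ also truncates $\one_+-g$ to $[0,1]$ and increases neither energy. Thus $0\le g\le1$.

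The minimizer satisfies $\En_1(g,b)=\En_2(\one_+-g,b)$ for all $b$ in the space. Taking $b\in L^2(0,\infty)$ gives, for almost every $u>0$,
\[
\sum_{j,\pm}c_{1,j}\big[g(u\pm jd_1)-g(u)\big]+\sum_{j,\pm}c_{2,j}\big[g(u\pm jd_2)+\one_{\{u\pm jd_2<0\}}-g(u)\big]=0 .
\]
So $g$ is harmonic for the walk, with boundary value $0$ after an exit of type $1$ and $1$ after an exit of type $2$. The walk is symmetric, hence exits almost surely. It has countably many possible displacements, so it avoids the exceptional null set from almost every starting point. Optional stopping identifies $g$ with the stated probability. Finally, the choice $b=\one_+-g$ gives
\[
\gamma_0=\En_1(g,g)+\En_1(g,\one_+-g)=\En_1(g,\one_+),
\]
and \eqref{eq:K} gives the formula.\qed

\subsection{Proof of Theorem~\ref{th3}}

Consider an exponential type and put $a=\mu_rd_r>1$. Let $\sigma=\sigma(a)$ be the root in $(0,1)$ of $\sigma=e^{-a(1-\sigma)}$. The D/M/1 formula reads $\E W_r=\sigma/(\mu_r(1-\sigma))$. Differentiate $q_r\E W_r$ in $q_r$, using $\sigma'(a)=-\sigma(1-\sigma)/(1-a\sigma)$. This gives
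\begin{equation}
\label{eq:exp}
m_r=d_r\,\zeta(a),\qquad\zeta(a)=\frac\sigma{1-\sigma}\Big(\frac1a+\frac1{1-a\sigma}\Big).
\end{equation}
Moreover, $c_{r,j}/a=e^{-ja}(ja)^{j-1}/j!$ is the probability that a Poisson$(a)$ branching process has total size $j$. Its extinction probability is $\sigma$, so $\sum_jc_{r,j}=a\sigma$.

\medskip\noindent
\emph{Proof of i).} The function $\zeta$ is positive and continuous, and $\zeta(a)\sim\sigma(a)\sim e^{-a}$ as $a\to\infty$. For each integer $P\ge1$, we can therefore choose $a_P\ge2$ with $P\zeta(a_P)=\zeta(2)$, and $a_P\to\infty$. Take
\[
p=(P,1),\qquad\lambda=1+1/P,\qquad\mu_1=2,\qquad\mu_2=a_P/P .
\]
Then $d_1=1$, $d_2=P$ and $m_1=m_2$, so the proportions are optimal. The numbers $c_{1,j}$ do not depend on $P$, and $\gamma_{\ol}\ge\En_1(q_1\one_+)\ge c_{1,1}/8$. Also $\sum_jc_{2,j}=a_P\sigma(a_P)$ tends to zero and is asymptotic to $\zeta(2)\mu_2$.

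We charge each fluctuation to the slow servers first, and move it gradually to the fast ones. Let $g_1(u)=\min\{1,u^+/y\}$ and $g_2=\one_+-g_1$. Then $\|\nabla_jg_1\|^2\le j^2/y$ and $\|\nabla_{jP}g_2\|^2\le4\|g_2\|^2=4y/3$. Hence $\gamma_0\le C(1/y+\mu_2y)$, with $C$ independent of $P$. The choice $y=\mu_2^{-1/2}$ proves the claim.

\medskip\noindent
\emph{Proof of ii).} Here $d_1=d_2=1$ and $W_1=0$. Type $2$ satisfies Assumption~\ref{as}. Since $e^{-2.7}<1/10$, we have $\sigma(3)<1/10$, and \eqref{eq:exp} gives $0<m_2<1/4$. Take a probability vector $q'$. Keeping $j\in\{0,1\}$ in the first term of \eqref{eq:w} and using convexity in the second gives
\[
w(q')\ge w(q)+\tfrac12(q_1'-\tfrac12)^++m_2(\tfrac12-q_1')\ge w(q).
\]
Thus $q$ is optimal.

\emph{Lower bounds.} Consider any policy, and write $\xi=\xi_{n,1}$ for the jobs of type $1$. Lemma~\ref{lm:max} gives $\E L_1(t)\ge\frac12\E(A_1(t)-A_1(t-1)-k)^+$. The positive part counts the jobs $n>k$ with $s_n\le t<s_{n-k}+1$. So type $1$ contributes at least $\frac12\langle(-\xi)^+\rangle_1$ to the cost. For type $2$ we use Lemma~\ref{lm:pen}. By \eqref{eq:tele}, $\langle\xi\rangle_1\le\frac12-\bar q_1$. Therefore
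\begin{equation}
\label{eq:kink}
J^{(k)}(\pi)-w(q)\ge\tfrac12\langle(-\xi)^+\rangle_1+m_2(\tfrac12-\bar q_1)\ge m_2\max\big\{\langle|\xi|\rangle_1,\ \tfrac12-\bar q_1\big\}.
\end{equation}
We may thus assume that $\bar q_1\ge1/4$. For open-loop policies, \eqref{eq:ol} and \eqref{eq:erl} do not involve the service times, and they give $\langle|\xi|\rangle_1\ge c/\sqrt k$ for some $c>0$ and all large $k$.

For an arbitrary policy and $n>k$, the event $|\xi|<1/(32k)$ requires an arrival within distance $1/(32k)$ of $s_n-1$. By Mecke's formula, this happens for a fraction at most $1/8$ of all jobs. Hence $\langle|\xi|\rangle_1\ge1/(256k)$. Both lower bounds now follow from \eqref{eq:kink}.

\emph{Upper bound for $\mathcal C^{(k)}_{(1,1)}$.} By Lemma~\ref{lm:upper}, type $2$ contributes at most $w(q)+O(1/k)$. For type $1$, the walk $Z_j=\Sigma_{1,j}-j$ has steps uniform on $\{-\frac12,0\}$. Let $Y(t)=A_1(t)-kt^+$. Given the walk, $\|Y(t)-Y(t-\Sigma_{1,j})\|_6\le C\sqrt{kj}$. Lemma~\ref{lm:max} and the moment bound used for \eqref{eq:dom} give
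\[
\E L_1(t)\le\sum_{j\ge1}\E\big(kZ_j+Y(t)-Y(t-\Sigma_{1,j})\big)^+\le C\sum_{j\ge1}\Big[\sqrt{kj}\,\Pr(Z_j>-j/8)+(kj)^{-2}\Big]\le C\sqrt k ,
\]
because the probabilities decay exponentially in $j$. So the gap is $O(k^{-1/2})$.

\emph{Upper bound with a clock.} Send a job that arrives at time $t$ to type $1$ if $A_1(t-)+1\le kt$, and to type $2$ otherwise. Use round-robin inside each type. Let $D(t)=kt^+-A_1(t)\ge0$. We have $D<1$ whenever a job is sent to type $2$. Looking back to the last such time, or to time $0$, gives $D(t)\le1+\Lambda(t)$. By \eqref{eq:Lambda}, the policy has proportions $q$.

Since $A_2(t)=kt+\tilde A(t)+D(t)$, Lemma~\ref{lm:upper} applies with $g=\one_+$. It shows that type $2$ contributes at most $w(q)+O(1/k)$. For type $1$, Lemma~\ref{lm:max} and \eqref{eq:Lambda} give
\[
\E L_1(t)\le\sum_{j\ge1}\E\big(kZ_j+D(t-\Sigma_{1,j})\big)^+\le\sum_{j\ge1}\E e^{1+kZ_j}\le e\sum_{j\ge1}\Big(\frac{1+e^{-1/2}}2\Big)^j .
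\]
The right-hand side is finite and does not depend on $k$, so the gap is $O(1/k)$.\qed

\section{Conclusions}
\label{sec:concl}

For Poisson arrivals and under Assumption~\ref{as}, we have determined the leading term of the distance between the best possible routing and the D/GI/1 limit of \cite{AGN}. At order $1/k$, no open-loop policy with the same proportions improves on their periodic policies. A clock does, except in the symmetric case described in Theorem~\ref{th2}, and policies that track a linear filter of the input capture the whole gain. No knowledge of the arrival process removes the $1/k$ term. Without a density, a clock can change the exponent itself.

Our expansions are for fixed loads and service distributions. They do not say how large $k$ must be before the second-order term describes the gap accurately. Explicit remainder bounds, and the extension to renewal arrivals, remain open.

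\begin{thebibliography}{99}

\bibitem{AGH03} E.~Altman, B.~Gaujal and A.~Hordijk. \emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}. Lecture Notes in Mathematics 1829, Springer, 2003.

\bibitem{Anselmi17} J.~Anselmi. Asymptotically optimal open-loop load balancing. \emph{Queueing Systems}, 87, 2017. doi:10.1007/s11134-017-9547-9.

\bibitem{AGN} J.~Anselmi, B.~Gaujal and T.~Nesti. Control of parallel non-observable queues: asymptotic equivalence and optimality of periodic policies. \emph{Stochastic Systems}, 5, 2015. arXiv:1404.4547.

\bibitem{BK65} L.~E. Baum and M.~Katz. Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.}, 120:108--123, 1965.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

\bibitem{Hajek83} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{J. ACM}, 30:834--851, 1983.

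\bibitem{Hajek85} B.~Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.}, 10:543--556, 1985.

\bibitem{KR18} M.~Konovalov and R.~Razumchik. Improving routing decisions in parallel non-observable queues. \emph{Computing}, 100, 2018. doi:10.1007/s00607-018-0598-5.

\bibitem{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LR98} Z.~Liu and R.~Righter. Optimal load balancing on distributed homogeneous unreliable processors. \emph{Oper. Res.}, 46:563--573, 1998.

\bibitem{SSX14} J.~Spencer, M.~Sudan and K.~Xu. Queuing with future information. \emph{Ann. Appl. Probab.}, 24, 2014. arXiv:1211.0618.

\bibitem{Spitzer56} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.

\bibitem{Ye} H.-Q. Ye. Optimal routing to parallel servers in heavy traffic. \emph{Oper. Res.}, 73, 2025. See also: Optimal round-robin routing to parallel servers in heavy traffic, MAMA workshop, 2022.

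\end{thebibliography}

\end{document}
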